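\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\ISG}{I_{\mathrm{SG}}}
\newcommand{\tri}[3]{\langle #1,#2\,|\,#3\rangle}

\begin{document}

\title{CATALYSTS FOR RELATIONS AMONG ELEMENTARY IMSETS:
THEIR SIZE AND THE RADICAL OF THE SEMI-GRAPHOID IDEAL}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A relation among elementary imsets can be derived from the two by two
semi-graphoid relations after suitable extra terms are added to both sides.
We call these terms a catalyst and ask how many of them are needed.
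For $n\ge5$ variables we prove the following:
i) one explicit catalyst with fewer than $192\cdot2^n$ terms works for all
relations, and adding it makes every structural imset combinatorial,
ii) the order $2^n$ is optimal for both purposes, even if the extra terms may
depend on the relation or on the imset,
and iii) the ideal generated by the two by two relations is not radical.
The last result answers a question of Hemmecke, Morton, Shiu, Sturmfels and
Wienand.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In the theory of imsets of Studen\'y \cite{studeny}, the semi-graphoid axioms
become linear relations with two elementary imsets on each side. These two by
two relations generate the lattice of all integer relations among elementary
imsets; see Section 6 of Kashimura, Sei, Takemura and Tanaka \cite{kstt}.
Used as rewriting rules they are much weaker, since a rule applies only to
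terms which are present. They connect all representations of a semi-elementary
imset \cite{kstt2}. But for four variables there is a three by three relation
to which no rule applies, and for five variables a minimal Markov basis has
elements of degree twelve \cite{kstt}. Further computations for small numbers
of variables are given by Hemmecke et al.\ \cite{hmssw} and Alkeswani
\cite{alkeswani}.

In Section 3 of \cite{kstt} the three by three relation is nevertheless
obtained from the semi-graphoid identity. The argument adds the same six
elementary imsets to both sides and cancels them at the end. We call such extra
terms a \emph{catalyst}. This example suggests the question of the present
paper: how large a catalyst is needed for $n$ variables? We show that the
answer is $2^n$, up to constant factors. This is the order of the dimension of
the imset cone, whereas the number of elementary imsets has order $n^22^n$.
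The upper bound is attained by one catalyst which serves all relations. The
lower bound holds even if terms may be borrowed and returned freely, and only
those outstanding at the same time are counted.

The arguments also measure the gap between structural and combinatorial
imsets, which differ for $n\ge5$ \cite{hmssw}. In the terminology of Takemura
and Yoshida \cite{ty}, a \emph{saturation point} is a combinatorial imset whose
sum with every structural imset is combinatorial. We show that the least degree
of a saturation point also has order $2^n$.

The closest earlier work is Section 5 of Hemmecke et al.\ \cite{hmssw}, where
the toric ideal of elementary imsets is described as a saturation of the
\emph{semi-graphoid ideal}, generated by the two by two relations. This implies
that a catalyst for all relations exists, but does not estimate its size. They
showed by computation that the semi-graphoid ideal is radical for $n=4$, and
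left open whether it is radical for $n=5$. We prove that it is not radical for
any $n\ge5$, by an example which can be checked by hand.

The connection between lattice walks and binomial ideals is developed in
Diaconis, Eisenbud and Sturmfels \cite{des} and in Kahle, Rauh and Sullivant
\cite{krs}. For contingency tables, walks with negative entries were studied by
Bunea and Besag \cite{bb} and by Chen, Dinwoodie and Yoshida \cite{cdy}.
Yoshida and Barnhill \cite{yb} ask how many cells of a three-way table have to
be negative at once. We know of no earlier estimate of this kind for imsets.

Section \ref{sec:basic} fixes notation and proves an exchange lemma. In Section
\ref{sec:upper} we construct the catalyst. In Section \ref{sec:lower} we prove
the lower bounds by means of a face of the imset cone. Section
\ref{sec:radical} treats the radical of the semi-graphoid ideal.

\section{Basic facts on two by two moves}
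\label{sec:basic}

Let $N=\{1,\dots,n\}$ and let $\cP(N)$ be its power set. Unions are written by
juxtaposition, and an element is identified with its singleton. Let
$\delta_S\in\ZZ^{\cP(N)}$ be the unit vector at $S$. The set $\cE(N)$ of
\emph{elementary imsets} consists of the vectors
\[
u_{\tri{a}{b}{C}}=\delta_{abC}+\delta_C-\delta_{aC}-\delta_{bC},
\qquad a\ne b,\quad C\subseteq N\setminus ab .
\]
They generate the \emph{imset cone}. An integer point of this cone is a
\emph{structural} imset. A non-negative integer combination of elementary
imsets is a \emph{combinatorial} imset.

We have to distinguish a formal sum of elementary imsets from its value. Let
$[ab|C]=[ba|C]$ denote the unit vector of $\ZZ^{\cE(N)}$ at
$u_{\tri{a}{b}{C}}$. We call it a \emph{term}, and we also use terms as names
of coordinates. Let $\cU$ be the linear map with
$\cU[ab|C]=u_{\tri{a}{b}{C}}$. We write $z=z^+-z^-$ for the decomposition of a
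vector into positive and negative parts, and $\|z\|$ for its $\ell_1$-norm.
The \emph{degree} of a non-negative $x\in\ZZ^{\cE(N)}$, and of $\cU x$, is
$\|x\|$.

A \emph{relation} is a pair $(x,y)$ of non-negative vectors in $\ZZ^{\cE(N)}$
with $\cU x=\cU y$. The \emph{two by two relations} are
\begin{equation}
\label{eq:move}
[ab|C]+[ac|bC]\ \longleftrightarrow\ [ac|C]+[ab|cC],
\end{equation}
where $a,b,c$ are distinct and not in $C$. A \emph{move} is the difference of
the two sides of \eqref{eq:move}, in either order. A \emph{walk} is a finite
sequence of integer vectors whose successive differences are moves. We write
$x\sim y$ if $x$ and $y$ are joined by a walk of non-negative vectors. This
equivalence is preserved by adding a non-negative integer vector to both sides.

A non-negative $w\in\ZZ^{\cE(N)}$ is a \emph{catalyst} for a relation $(x,y)$
if $x+w\sim y+w$. It is \emph{universal} if it is a catalyst for every
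relation.

For a sequence of distinct elements of $N$ put
\[
\sigma(s_1,\dots,s_m)=\sum_{i<j}\,[s_is_j\,|\,s_1\cdots s_{i-1}].
\]
This is a representation of the complete independence of $s_1,\dots,s_m$.

\begin{lemma}
\label{lem:order}
The $\sim$-class of $\sigma(s_1,\dots,s_m)$ does not depend on the order of
$s_1,\dots,s_m$.
\end{lemma}

\begin{proof}
Interchange $s_i$ and $s_{i+1}$, and let $C=s_1\cdots s_{i-1}$. The only effect
is that, for each $j>i+1$, the sum $[s_js_i|C]+[s_js_{i+1}|s_iC]$ is replaced
by $[s_js_{i+1}|C]+[s_js_i|s_{i+1}C]$. Each replacement is an instance of
\eqref{eq:move}.
\end{proof}

For a set $S$, define $\sigma(S)$ by listing $S$ in increasing order. Let
$\hat\sigma$ be the linear map with $\hat\sigma(\delta_S)=\sigma(S)$. For a
term $v=[ab|C]$ put
\[
\sigma_0(v)=\sigma(abC)+\sigma(C),\qquad \sigma_1(v)=\sigma(aC)+\sigma(bC).
\]
Thus $\sigma_0(v)-\sigma_1(v)=\hat\sigma(\cU v)$.

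\begin{lemma}
\label{lem:exchange}
For every term $v$ we have $v+\sigma_1(v)\sim\sigma_0(v)$.
\end{lemma}

\begin{proof}
Let $v=[ab|C]$ and fix an order of $C$. By the definition of $\sigma$,
\[
[ab|C]+\sigma(C,a)+\sigma(C,b)=\sigma(C,a,b)+\sigma(C).
\]
Now apply Lemma \ref{lem:order} to each of the four sums.
\end{proof}

\section{Construction of a universal catalyst}
\label{sec:upper}

All the vectors $\sigma(S)$ are supported on the set
\[
\cE_0=\{[ab|C]\mid a<b,\ C\subseteq\{1,\dots,a-1\}\}
\]
of $2^n-n-1$ terms. Define $w_n$ to be zero outside $\cE_0$, and on $\cE_0$ put
\begin{equation}
\label{eq:w}
w_n([ab|C])=(k+1)(k+2)(k+3)-1,\qquad\text{where } a<b,\ k=n-a .
\end{equation}

\begin{theorem}
\label{thm:upper}
For every $n\ge2$ the vector $w_n$ has degree less than $192\cdot2^n$, and the
following hold.
\begin{enumerate}
\item $w_n$ is a universal catalyst.
\item $u+\cU w_n$ is combinatorial for every structural imset $u$.
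\end{enumerate}
\end{theorem}

By Lemma \ref{lem:exchange}, any term can be removed or created at the expense
of terms from $\cE_0$. We have to order these exchanges so that $w_n$ is never
exhausted. We use the counting argument of Beck and Fiala \cite{bf}, in which
an equation is released once it can no longer be violated by much. We apply it
with enough room to round a path as well as a point.

The vector $\sigma(S)$ has at most one term for each pair $a<b$. Hence
\begin{equation}
\label{eq:quarter}
\sum_{t\in\cE_0}\frac{\sigma(S)(t)}{w_n(t)+1}
<\sum_{k\ge1}\frac{k}{(k+1)(k+2)(k+3)}=\frac13-\frac1{12}=\frac14 .
\end{equation}

Let $v_1,\dots,v_m$ be terms, not necessarily distinct. For $\xi\in[0,1]^m$ put
\[
\Lambda_j(\xi)=(1-\xi_j)\,\sigma_0(v_j)+\xi_j\,\sigma_1(v_j)\ \ge0
\]
and
\begin{equation}
\label{eq:Lambda}
\Lambda(\xi)=\sum_j\Lambda_j(\xi)
=\sum_j\sigma_0(v_j)-\hat\sigma\Big(\sum_j\xi_j\,\cU v_j\Big).
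\end{equation}
Fix $\xi^0\in[0,1]^m$ such that $\sum_j\xi^0_j\,\cU v_j$ is an integer vector.
Then $\Lambda^0=\Lambda(\xi^0)$ is an integer vector.

Let $Q$ be a non-empty closed face of the cube $[0,1]^m$, with relative
boundary $\partial Q$. Let $\Lambda_Q$ be the sum of $\Lambda_j$ over the
coordinates $j$ which are constant on $Q$. It is a constant integer vector on
$Q$. We call $t\in\cE_0$ \emph{safe} for $Q$ if
\[
w_n(t)+\Lambda_Q(t)\ge\Lambda^0(t),
\]
and we define a polytope
\[
P_Q=\{\xi\in Q\mid \Lambda(\xi)(t)=\Lambda^0(t)
\text{ for every $t$ which is not safe for } Q\}.
\]
A term which is safe for $Q$ is safe for each face $Q'$ of $Q$. Therefore
\begin{equation}
\label{eq:inherit}
P_Q\cap Q'\subseteq P_{Q'} .
\end{equation}

\begin{lemma}
\label{lem:faces}
Suppose that $P_Q\ne\emptyset$. If $\dim Q\le1$, then every $t\in\cE_0$ is safe
for $Q$, and hence $P_Q=Q$. If $\dim Q\ge2$, then $P_Q\cap\partial Q$ is
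non-empty and connected.
\end{lemma}

\begin{proof}
Let $d=\dim Q$, let $r$ be the number of terms which are not safe, and take
$\xi\in P_Q$. If $t$ is not safe, then by integrality
\[
\sum_{j\text{ not constant on }Q}\Lambda_j(\xi)(t)
=\Lambda^0(t)-\Lambda_Q(t)\ge w_n(t)+1 .
\]
For $d=0$ this is impossible. For $d\ge1$, divide by $w_n(t)+1$ and sum over
these $t$. Each $\Lambda_j(\xi)$ is a non-negative combination of vectors
$\sigma(S)$ with total weight 2, so \eqref{eq:quarter} gives $r<d/2$. In
particular $r=0$ for $d=1$.

Let $d\ge2$. Then $d-r\ge2$, so $P_Q$ is the intersection of $Q$ with an affine
subspace of dimension at least two in the affine hull of $Q$. If $P_Q$ misses
the relative interior of $Q$, then $P_Q\cap\partial Q=P_Q$ is convex. Otherwise
$P_Q$ has dimension at least two and $P_Q\cap\partial Q$ is its relative
boundary, which is non-empty and connected.
\end{proof}

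\begin{proof}[Proof of Theorem \ref{thm:upper}]
There are $k2^{n-k-1}$ terms in $\cE_0$ with $n-a=k$. Hence
\[
\|w_n\|<2^{n-1}\sum_{k\ge1}k(k+1)(k+2)(k+3)2^{-k}=192\cdot2^n .
\]
In the above setting, associate with each vertex $\xi$ of the cube the integer
vector
\[
Z(\xi)=\sum_j\xi_jv_j+w_n+\Lambda(\xi)-\Lambda^0 .
\]
By Lemma \ref{lem:exchange}, $\cU(\xi_jv_j+\Lambda_j(\xi))$ does not depend on
$\xi_j\in[0,1]$. Hence
\begin{equation}
\label{eq:value}
\cU Z(\xi)=\sum_j\xi^0_j\,\cU v_j+\cU w_n .
\end{equation}

We first prove statement 2. Repeating terms if necessary, write
$u=\sum_j\xi_j^0\,\cU v_j$ with $\xi^0\in[0,1]^m$. Then
$\xi^0\in P_{[0,1]^m}$. By Lemma \ref{lem:faces} and \eqref{eq:inherit}, a
minimal face $Q$ with $P_Q\ne\emptyset$ is a vertex $\xi$, and all terms of
$\cE_0$ are safe for it. Thus $Z(\xi)\ge0$, and $\cU Z(\xi)=u+\cU w_n$ by
\eqref{eq:value}.

Next let $(x,y)$ be a relation with $x=v_1+\dots+v_l$ and
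$y=v_{l+1}+\dots+v_m$. Let $\xi^0$ be the indicator vector of $\{1,\dots,l\}$
and let $\xi^1$ be the opposite vertex. By \eqref{eq:Lambda} we have
$\Lambda(\xi^1)=\Lambda^0$. Hence $Z(\xi^0)=x+w_n$ and $Z(\xi^1)=y+w_n$.

Let $\Pi_d$ be the union of the $P_Q$ with $\dim Q\le d$. We show by downward
induction that $\xi^0$ and $\xi^1$ lie in one connected component of $\Pi_d$
for every $d\ge1$. For $d=m$ both lie in the convex set $P_{[0,1]^m}$. Assume
the claim for some $d\ge2$. Then there are distinct faces $Q_1,\dots,Q_s$ of
dimension at most $d$ and points $\zeta_0=\xi^0,\zeta_1,\dots,\zeta_s=\xi^1$
with $\zeta_{i-1},\zeta_i\in P_{Q_i}$. If $\dim Q_i<d$, these two points are
joined in $P_{Q_i}\subseteq\Pi_{d-1}$. If $\dim Q_i=d$, they lie in
$\partial Q_i$, because each is a vertex or belongs to another face of
dimension at most $d$. By Lemma \ref{lem:faces} they are joined in
$P_{Q_i}\cap\partial Q_i$, which is contained in $\Pi_{d-1}$ by
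\eqref{eq:inherit}. This completes the induction.

For $d=1$ we obtain a path from $\xi^0$ to $\xi^1$ along edges of the cube for
which all terms of $\cE_0$ are safe. Let $Q$ be such an edge, in direction $j$,
and let $\xi\in Q$. Then
\[
Z_Q=\sum_{i\ne j}\xi_iv_i+w_n+\Lambda_Q-\Lambda^0\ \ge0 .
\]
The values of $Z$ at the ends of $Q$ are $Z_Q+\sigma_0(v_j)$ and
$Z_Q+v_j+\sigma_1(v_j)$. They are equivalent by Lemma \ref{lem:exchange}.
Therefore $x+w_n\sim y+w_n$.
\end{proof}

\section{A face of the imset cone which needs large catalysts}
\label{sec:lower}

In this section we show that both parts of Theorem \ref{thm:upper} have the
right order.

\begin{theorem}
\label{thm:lower}
There is a constant $c_0>0$ such that the following hold for every $n\ge5$.
\begin{enumerate}
\item There is a relation $(x,y)$ such that every walk from $x$ to $y$ contains
a vector $x'$ with $\|(x')^-\|\ge c_02^n$.
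\item There is a structural imset $u$ such that every $x\in\ZZ^{\cE(N)}$ with
$\cU x=u$ satisfies $\|x^-\|\ge c_02^n$.
\end{enumerate}
\end{theorem}

We construct a face on which the coefficients of a relation are forced to
double along a long chain. One third of the way through such a relation, every
link of the chain would have to take a fractional value. Integer vectors
therefore have to violate the doubling rule in many places. Simulating
arithmetic by binomial relations is a classical idea; see Mayr and Meyer
\cite{mm}.

We regard a power set as the graph of a cube, with edges $(R,tR)$ for
$t\notin R$. We need the following result on the snake-in-the-box problem
(Abbott and Katchalski \cite{ak}): there is $\lambda>0$ such that, for all
$d\ge2$, the $d$-dimensional cube has an induced cycle with at least
$\lambda2^d$ vertices.

Let $n\ge15$, $A=\{1,2,3\}$ and $B=N\setminus A$. Split $B$ into disjoint sets
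$Y$ and $J$ with $|Y|=9$. Let $S_0,S_1,\dots,S_{L+1}$ be a longest induced path
in $\cP(J)$. Then
\begin{equation}
\label{eq:L}
L\ge\max(2,\ \lambda2^{n-12}-3).
\end{equation}
Divide $Y$ into three triples $Y_i=\{p_i,q_i,r_i\}$. The subscripts of
$Y_i,p_i,q_i,r_i$ are read modulo 3. We call the sets
\[
tS_i,\quad tS_{i+1}\qquad(0\le i\le L,\ t\in Y_i)
\]
\emph{terminals}. They are distinct subsets of $B$.

We now define three functions $\eta_k:\cP(B)\to\{-1,0,1\}$, $k\in A$. They are
zero wherever no value is specified. Let $G_k$ be the graph formed by the edges
$(R,tR)$ of $\cP(B)$ with $\eta_k(R)=1$ and $\eta_k(tR)=-1$.

For $k=1,2$ and $1\le i\le L$, divide $Y_{i-1}Y_i$ into two \emph{blocks at}
$S_i$ as follows:
\begin{align*}
k=1:&\qquad\{p_{i-1},q_{i-1},p_i\},\quad\{r_{i-1},q_i,r_i\},\\
k=2:&\qquad\{p_{i-1},q_{i-1},q_i\},\quad\{r_{i-1},p_i,r_i\}.
\end{align*}
In both cases there is also one block $Y_0$ at $S_0$ and one block $Y_L$ at
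$S_{L+1}$. Let $\eta_k=1$ on all terminals, and let $\eta_k(tt'S_i)=-1$ for
distinct $t,t'$ in a block at $S_i$. An edge of $G_k$ must add an element of
$Y$. Hence the components of $G_k$ are hexagons, one for each block, and each
contains the three terminals of its block.

For $k=3$, consider the pairs $\{tS_i,tS_{i+1}\}$ with $0\le i\le L$ and
$t\in Y_i$. Let $\eta_3$ be $1$ on the smaller set and $-1$ on the larger set
of each pair. Since the path is induced, two adjacent terminals have the form
$tS_i,tS_{i+1}$ with $t\in Y_{i-1}Y_i\cap Y_iY_{i+1}=Y_i$. Hence $G_3$ is the
perfect matching of the terminals formed by these pairs.

These descriptions also show that, for each $k$, no edge $(R,tR)$ has
$\eta_k(R)=-1$ and $\eta_k(tR)=1$.

For $\{k,\alpha,\beta\}=A$ and an edge $e=(R,tR)$ of $G_k$, put
$v(k,\alpha,e)=[\beta t|\alpha R]$. Let $\cF$ be the set of these terms.
Identifying $\cP(N)$ with $\cP(A)\times\cP(B)$, we have
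\begin{equation}
\label{eq:tensor}
\cU v(k,\alpha,e)=(\delta_{A\setminus k}-\delta_\alpha)\otimes\partial e,
\qquad\text{where }\partial e=\delta_{tR}-\delta_R .
\end{equation}
The next lemma shows that $\cF$ spans a face of the imset cone. It is essential
that the bounds in it do not depend on $n$.

\begin{lemma}
\label{lem:support}
There is $f:\cP(N)\to\ZZ$ such that $\langle f,\cU v\rangle=0$ for $v\in\cF$,
and $1\le\langle f,\cU v\rangle\le9$ for all other terms $v$.
\end{lemma}

\begin{proof}
For $P\subseteq A$ and $R\subseteq B$, let $h(PR)=\eta_k(R)$ if
$P=A\setminus k$, and let $h(PR)=0$ if $|P|\ne2$. Put
\[
f(PR)=5\binom{|P|}2+5\binom{|R|}2+2|P||R|+h(PR).
\]
Let $v=[st|PR]$. If $s,t$ are both in $A$ or both in $B$, then
$\langle f,\cU v\rangle=5+\langle h,\cU v\rangle$ lies between 1 and 9. If
$s\in A$ and $t\in B$, then
\[
\langle f,\cU v\rangle=
\begin{cases}
2&\text{if }P=\emptyset,\\
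2+\eta_k(tR)-\eta_k(R)&\text{if }sP=A\setminus k,\\
2-\eta_k(tR)+\eta_k(R)&\text{if }P=A\setminus k.
\end{cases}
\]
These are integers between 0 and 4. The second vanishes exactly when $(R,tR)$
is an edge of $G_k$. The third never vanishes, by the observation above.
\end{proof}

For $z\in\ZZ^{\cE(N)}$ and $k\ne\alpha$ in $A$, define
\[
g_{k\alpha}=\sum_{e\in G_k}z(v(k,\alpha,e))\,\partial e\ \in\ZZ^{\cP(B)},
\qquad D(z)=\sum_{v\notin\cF}z^-(v),
\]
and
\[
\ell_i(z)=g_{31}(p_iS_{i+1})+g_{31}(q_iS_{i+1}),\qquad0\le i\le L .
\]
Let $z_\cF$ be the part of $z$ supported on $\cF$. By \eqref{eq:tensor}, the
restrictions of $\cU z_\cF$ to the six sets $\{P\}\times\cP(B)$ with $|P|=1,2$
are, up to sign,
\begin{equation}
\label{eq:six}
\begin{gathered}
g_{12}+g_{13},\qquad g_{13}+g_{23},\qquad g_{23}+g_{21},\\
g_{21}+g_{31},\qquad g_{31}+g_{32},\qquad g_{32}+g_{12},
\end{gathered}
\end{equation}
and $\cU z_\cF$ vanishes elsewhere. Let $e_p$ and $e_q$ be the edges of $G_3$
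at $p_LS_{L+1}$ and $q_LS_{L+1}$. Since $G_3$ is a matching,
\begin{equation}
\label{eq:last}
\ell_L(z)=\pm\big(z(v(3,1,e_p))+z(v(3,1,e_q))\big),
\end{equation}
with a sign which does not depend on $z$.

\begin{lemma}
\label{lem:zstar}
There is an integer vector $z^*\in\ker\cU$, supported on $\cF$, such that
$\ell_L(z^*)=2^{L+1}$ and $z^*(v(3,2,e))=-z^*(v(3,1,e))$ for all $e\in G_3$.
\end{lemma}

\begin{proof}
Define $g$ to be zero off the terminals, and for $0\le i\le L$ put
\[
g(tS_{i+1})=-g(tS_i)=
\begin{cases}2^i&\text{if }t=p_i,q_i,\\-2^{i+1}&\text{if }t=r_i.\end{cases}
\]
The sum of $g$ over each edge of $G_3$ is zero. For $1\le i\le L$ its sums over
the two blocks at $S_i$ are $2^{i-1}+2^{i-1}-2^i=0$ and $-2^i-2^i+2^{i+1}=0$.
Its sums over the blocks at $S_0$ and $S_{L+1}$ also vanish. Thus $g$ has sum
zero on every component of every $G_k$, and so
$g=\sum_{e\in G_k}\phi_k(e)\,\partial e$ with integers $\phi_k(e)$.

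Put $z^*(v(k,\alpha,e))=\phi_k(e)$ for $(k,\alpha)=(1,2),(2,3),(3,1)$, and
$z^*(v(k,\alpha,e))=-\phi_k(e)$ for the other three pairs. Then all sums in
\eqref{eq:six} vanish, and $g_{31}=g$.
\end{proof}

\begin{lemma}
\label{lem:defect}
Every integer vector $z\in\ker\cU$ satisfies
\begin{equation}
\label{eq:defect}
\frac L3-\Big|\ell_L(z)-\frac{2^{L+1}}3\Big|
\ \le\ \sum_{i=1}^L|\ell_i(z)-2\ell_{i-1}(z)|
\ \le\ \|\cU z_\cF\|\ \le\ 40\,D(z).
\end{equation}
\end{lemma}

\begin{proof}
Since $\langle f,\cU z\rangle=0$, Lemma \ref{lem:support} gives
$\sum_{v\notin\cF}z^+(v)\le9D(z)$. Hence $\|z-z_\cF\|\le10D(z)$. An elementary
imset has norm 4, so $\|\cU z_\cF\|=\|\cU(z-z_\cF)\|\le40D(z)$.

The functions $g_{31}-g_{12}$ and $g_{31}-g_{23}$ are the differences of two
disjoint pairs of sums in \eqref{eq:six}. Therefore
\begin{equation}
\label{eq:close}
\|g_{31}-g_{12}\|+\|g_{31}-g_{23}\|\le\|\cU z_\cF\| .
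\end{equation}
Let $1\le i\le L$. The function $g_{12}$ has sum zero on each component of
$G_1$, and $g_{31}(p_iS_i)=-g_{31}(p_iS_{i+1})$. Hence the sum of
$g_{31}-g_{12}$ over the component of the block $\{p_{i-1},q_{i-1},p_i\}$ at
$S_i$ is $\ell_{i-1}(z)-g_{31}(p_iS_{i+1})$. Likewise the sum of
$g_{31}-g_{23}$ over the component of $G_2$ for the block
$\{p_{i-1},q_{i-1},q_i\}$ at $S_i$ is $\ell_{i-1}(z)-g_{31}(q_iS_{i+1})$.
These two numbers add up to $2\ell_{i-1}(z)-\ell_i(z)$. Components for
different $i$ are disjoint, so \eqref{eq:close} gives the middle inequality.

Finally put $\epsilon_i=\ell_i(z)-2^{i+1}/3$. Then $|\epsilon_i|\ge1/3$,
because $\ell_i(z)$ is an integer. We obtain
\[
\sum_{i=1}^L|\ell_i(z)-2\ell_{i-1}(z)|
=\sum_{i=1}^L|\epsilon_i-2\epsilon_{i-1}|
\ge\sum_{i=1}^L\big(2|\epsilon_{i-1}|-|\epsilon_i|\big)
\ge\frac L3-|\epsilon_L| . \qedhere
\]
\end{proof}

\begin{lemma}
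\label{lem:barrier}
For every positive integer $j$, every walk from $0$ to $jz^*$ contains a vector
$z$ with $D(z)\ge(L-3)/120$.
\end{lemma}

\begin{proof}
The walk lies in $\ker\cU$. Along it $\ell_L$ goes from 0 to $j2^{L+1}$, in
steps of size at most 2 by \eqref{eq:last}. Hence some vector $z$ of the walk
has $|\ell_L(z)-2^{L+1}/3|\le1$. Apply \eqref{eq:defect} to this vector.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
First let $n\ge15$. Take $x=(z^*)^-$ and $y=(z^*)^+$. Subtracting $x$ from a
walk from $x$ to $y$ gives a walk from 0 to $z^*$. Since $x$ vanishes outside
$\cF$, we have $\|(x')^-\|\ge D(x'-x)$ for every $x'$. By Lemma
\ref{lem:barrier}, statement 1 holds with the bound $(L-3)/120$.

For statement 2 put $x^*=z^*/3-\lfloor z^*/3\rfloor$, where the floor is taken
in each coordinate. Since $x^*\ge0$, the imset
\[
u=\cU x^*=-\cU\lfloor z^*/3\rfloor
\]
is structural. Suppose that $\cU x=u$ for an integer vector $x$, and let
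$d=\|x^-\|$. Then $z=x+\lfloor z^*/3\rfloor$ is an integer vector in $\ker\cU$
with $D(z)\le d$. For $\alpha=1,2$, let $\rho_\alpha$ be the sum of the
coordinates of $z-z^*/3=x-x^*$ at $v(3,\alpha,e_p)$ and $v(3,\alpha,e_q)$. Then
$\rho_1,\rho_2\ge-d-2$. By Lemma \ref{lem:zstar} the contributions of $z^*$ to
$\rho_1+\rho_2$ cancel, and hence
\[
|\rho_1+\rho_2|\le\|g_{31}+g_{32}\|\le\|\cU z_\cF\|\le40d .
\]
It follows that $|\rho_1|\le41d+2$. By \eqref{eq:last} we have
$|\rho_1|=|\ell_L(z)-2^{L+1}/3|$. Now \eqref{eq:defect} gives
$L/3-41d-2\le40d$, that is, $d\ge(L-6)/243$.

By \eqref{eq:L} this proves the theorem for all large $n$. For the remaining
$n\ge5$ it suffices to obtain the bound 1 and to decrease $c_0$. For statement
1 use the relation with sides $[ab|c]+[ac|d]+[ad|b]$ and
$[ac|b]+[ad|c]+[ab|d]$, neither of which contains a side of \eqref{eq:move}.
For statement 2 use a structural imset which is not combinatorial
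\cite{hmssw}.
\end{proof}

\begin{corollary}
For $n\ge5$, the least degree of a universal catalyst and the least degree of a
saturation point both lie between $c_02^n$ and $192\cdot2^n$.
\end{corollary}

\begin{proof}
The upper bounds are Theorem \ref{thm:upper}. If $x+w\sim y+w$, then
subtracting $w$ gives a walk from $x$ to $y$ with negative parts at most $w$.
If $u+\cU w=\cU x'$ with $x'\ge0$, then $u=\cU(x'-w)$ and $(x'-w)^-\le w$.
Hence the lower bounds follow from Theorem \ref{thm:lower}.
\end{proof}

We have not tried to optimize the constants. Whether these two least degrees,
divided by $2^n$, have limits remains open.

\begin{remark}
Section 7 of \cite{kstt} asks whether the Markov bases for the faces of
semi-elementary imsets remain square free for more than five variables. The
above construction shows that this fails for the face of $\tri{A}{B}{\emptyset}$
with $|A|=3$ and $|B|\ge12$. This face contains $\cU\cF$. A Markov basis for it
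joins $(z^*)^-$ to $(z^*)^+$ through non-negative vectors, and these are
supported on $\cF$ by Lemma \ref{lem:support}. Hence the basis has an element
$z$ supported on $\cF$ with $\ell_L(z)\ne0$. By \eqref{eq:defect} we have
$\ell_L(z)=2^L\ell_0(z)$. By \eqref{eq:last}, $z$ has a coefficient of absolute
value at least $2^{L-1}\ge2$.
\end{remark}

\section{Results on the radical of the semi-graphoid ideal}
\label{sec:radical}

Consider a polynomial ring over a field, with one indeterminate for each term,
and write $X^x$ for the monomial with exponent $x$. The \emph{semi-graphoid
ideal} $\ISG$ is generated by the binomials $X^x-X^y$ for the two by two
relations $(x,y)$. As a vector space it is spanned by the binomials $X^x-X^y$
with $x\sim y$. Hence a polynomial lies in $\ISG$ if and only if its
coefficients add up to zero on each $\sim$-class (cf.\ \cite{des}). In
particular $w$ is a catalyst for $(x,y)$ if and only if
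$X^w(X^x-X^y)\in\ISG$.

Over $\QQ$ the ideal $\ISG$ is radical for $n\le4$ (Section 5 of
\cite{hmssw}). The following theorem settles all remaining cases.

\begin{theorem}
\label{thm:radical}
For every $n\ge5$ and over every field, $\ISG$ is not radical.
\end{theorem}

We give a relation $(x,y)$ and a vector $w$ such that $2w$ is a catalyst and
$w$ is not. A certificate of this form was used for a different ideal in
Example 4.9 of Kahle, Rauh and Sullivant \cite{krs}.

\begin{proof}
Let $a,b,c,d,e$ be distinct elements of $N$. Define terms $s_i,t_i,t_i'$ by
Table \ref{tab:chain}. For $1\le i\le6$,
\begin{equation}
\label{eq:chain}
s_{i-1}+t_i\ \longleftrightarrow\ s_i+t'_i
\end{equation}
is a two by two relation.

\begin{table}[htbp]
\centering
\caption{A chain of six two by two relations.}
\label{tab:chain}
\smallskip
$\begin{array}{c|ccccccc}
i&0&1&2&3&4&5&6\\ \hline
s_i&[ab|e]&[ab|de]&[ac|de]&[ac|d]&[ac|bd]&[ac|b]&[ac|be]\\
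t_i&&[bd|ae]&[ac|bde]&[ce|d]&[bc|ad]&[cd|b]&[ce|ab]\\
t'_i&&[bd|e]&[ab|cde]&[ce|ad]&[bc|d]&[cd|ab]&[ce|b]
\end{array}$
\end{table}

Put
\begin{gather*}
x=[bd|ac]+[cd|ae]+[de|ab],\qquad y=[cd|ab]+[de|ac]+[bd|ae],\\
w^{(i)}=[ce|\emptyset]+s_i+\sum_{1\le j\le i}t'_j+\sum_{i<j\le6}t_j,
\qquad0\le i\le6,
\end{gather*}
and $w=w^{(0)}$. By \eqref{eq:chain} all $w^{(i)}$ are equivalent.

We first show that $x+2w\sim y+2w$. We have
$2w\sim w^{(0)}+w^{(6)}\ge s_0+s_6+[ce|\emptyset]$. The two moves
\begin{align*}
[ab|e]+[ac|be]&\ \to\ [ac|e]+[ab|ce],\\
{[ce|\emptyset]}+[ac|e]&\ \to\ [ac|\emptyset]+[ce|a]
\end{align*}
show that $2w\sim w'+[ce|a]$ for some $w'\ge0$. The four moves
\begin{align*}
[ce|a]+[cd|ae]&\ \to\ [cd|a]+[ce|ad],\\
{[cd|a]}+[bd|ac]&\ \to\ [bd|a]+[cd|ab],\\
{[bd|a]}+[de|ab]&\ \to\ [de|a]+[bd|ae],\\
{[de|a]}+[ce|ad]&\ \to\ [ce|a]+[de|ac]
\end{align*}
show that $x+[ce|a]\sim y+[ce|a]$. Hence $x+2w\sim y+2w$.

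Next we determine the class of $x+w$. Altogether 23 terms occur in the seven
vectors $x+w^{(i)}$. They are listed in Table \ref{tab:terms}.

\begin{table}[htbp]
\centering
\caption{The pairs $\alpha\beta$ for which $[\alpha\beta|C]$ occurs in some
$x+w^{(i)}$.}
\label{tab:terms}
\smallskip
$\begin{array}{c|l||c|l||c|l}
C&\text{pairs}&C&\text{pairs}&C&\text{pairs}\\ \hline
\emptyset&ce&ab&cd,\ ce,\ de&be&ac\\
b&ac,\ cd,\ ce&ac&bd&de&ab,\ ac\\
d&ac,\ bc,\ ce&ad&bc,\ ce&bde&ac\\
e&ab,\ bd&ae&bd,\ cd&cde&ab\\
&&bd&ac&&
\end{array}$
\end{table}

A side of a two by two relation has the form
$[\alpha\beta|C]+[\alpha\gamma|\beta C]$, and it determines the other side. For
each entry $\alpha\beta$ in row $C$, taken in both orders, we look in row
$\beta C$ for a pair containing $\alpha$. This gives exactly thirteen sides:
the twelve sides in \eqref{eq:chain}, and $s_0+s_6$.

The vector $x+w^{(i)}$ contains $s_i$ and no other $s_j$. Hence the only moves
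which keep it non-negative lead to $x+w^{(i-1)}$ if $i\ge1$, and to
$x+w^{(i+1)}$ if $i\le5$. Thus the seven vectors form a whole $\sim$-class.
Each of them contains $[de|ab]$, while $y+w$ does not. Therefore
$x+w\not\sim y+w$.

It follows that $X^w(X^x-X^y)$ is not in $\ISG$. Its square is a multiple of
$X^{2w}(X^x-X^y)$, which is in $\ISG$.
\end{proof}

Combining Sections \ref{sec:upper} and \ref{sec:lower}, we finally show that
the exponent needed to pass from the radical to the ideal is at least
exponential in $n$.

\begin{theorem}
There is a constant $c_1>0$ such that, for all sufficiently large $n$ and over
every field, some binomial $g\in\sqrt{\ISG}$ satisfies $g^k\notin\ISG$ for all
positive integers $k<c_12^n/n^2$.
\end{theorem}

\begin{proof}
Let $x=(z^*)^-$ and $y=(z^*)^+$ be as in Section \ref{sec:lower}. Let
$w=\sigma(N)$, which has degree $\binom n2$, and put $g=X^w(X^x-X^y)$.

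Given a term $[ab|C]$, order $N$ so that $C$ comes first, followed by $a$ and
$b$. By Lemma \ref{lem:order}, $w$ is equivalent to a vector containing
$[ab|C]$. Hence, for $K=\|w_n\|$, the vector $Kw$ is equivalent to a vector
which is at least $w_n$. By Theorem \ref{thm:upper}, $Kw$ is a universal
catalyst, and so $g^K\in\ISG$.

Now suppose that $g^k\in\ISG$. The exponents in $g^k$ are among
$kw+kx+jz^*$, $0\le j\le k$, and the coefficient for $j=0$ is 1. Therefore
$kw+kx\sim kw+kx+jz^*$ for some $j\ge1$. Subtracting $kw+kx$ gives a walk from
0 to $jz^*$. Since $x$ vanishes outside $\cF$, every vector $z$ of this walk
has $D(z)\le k\binom n2$. By Lemma \ref{lem:barrier} we get
$k\binom n2\ge(L-3)/120$, and the theorem follows from \eqref{eq:L}.
\end{proof}

\end{document}
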